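# Nonconvex α-well-posed quasivariational inequalities for coercive operators with skew part outside the Matsaev ideal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasivariational inequality obtained by testing a coercive linear equation $Ax=f$ in a Hilbert space against the tangent cone of a set $K$. If $A$ is symmetric and $K$ is weakly sequentially closed, unique solvability for all $f$ is known to force $K$ to be convex. We prove that this fails for every bounded coercive $A$ whose skew part lies outside the Matsaev ideal, and so whenever the skew part is not compact. Given such an $A$ and any closed subset $F$ of a finite dimensional subspace $E$, we construct an unbounded, weakly sequentially closed $C^2$ hypersurface $K$ with $K\cap E=F$. On $K$, the Stampacchia and Minty problems are α-well-posed for all loads and all $\alpha\ge0$, and the solution map is Lipschitz on bounded sets. The construction uses an order preserving Volterra compression of $A^{-1}$, which we show to exist exactly for this class of operators.

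**AMS subject classifications:** 49J40, 49K40, 41A65, 47B10

**Key words:** Quasivariational inequalities, α-well-posedness, tangent cones, Chebyshev sets, Volterra operators, Matsaev ideal

## 1. Introduction

By the theorem of Lions and Stampacchia [11], a variational inequality with a coercive bilinear form has a unique solution on every nonempty closed convex set, and this solution depends continuously on the load. The form need not be symmetric. On a nonconvex set $K$, the natural substitute is to test against the cone $x+\mathcal T(x;K)$ tangent to $K$ at the unknown point $x$. This gives a quasivariational inequality. Hu, Fang and Huang [7] used this constraint map to motivate their study of parametric quasivariational inequalities defined by bifunctions, to which they extended the α-well-posedness of Lignola and Morgan [10]. They characterized α-well-posedness by the size of the approximate solution sets and gave sufficient conditions in finite dimensions. Their results do not say whether a coercive problem on a nonconvex set can be well-posed for all loads.

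For symmetric forms the theory of Chebyshev sets gives a negative answer. In a Hilbert space, a set with unique nearest points is convex if it is weakly closed (Klee [9]), if it is approximatively compact (Efimov and Stechkin [3]), or if its metric projection is continuous (Asplund [1]). The nonconvex example of Johnson [8] lies in an incomplete space. The standard positive results for nonconvex problems are correspondingly restricted. Naniewicz [14] proved existence on certain star-shaped sets. The projection onto a prox-regular set is single-valued near the set [15]. Uniqueness theorems for elliptic hemivariational inequalities impose a smallness condition on the nonconvex term [6], and well-posedness may otherwise depend on the load [16]. A converse of the Lions–Stampacchia theorem due to Ernst and Théra [4] concerns the necessity of coercivity on convex sets. We know of no earlier example of a nonconvex set on which a bounded coercive form gives a problem that is well-posed for all loads.

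Here we show that such sets exist for an open dense set of coercive operators on every infinite dimensional Hilbert space. It suffices that the approximation numbers of the skew part $B$ satisfy $\sum s_n(B)/n=\infty$. This condition also admits some compact perturbations of the identity of arbitrarily small norm. Under it, every closed subset of a finite dimensional subspace is a section of a $C^2$ hypersurface on which the problem is α-well-posed (Theorem 3). The feasible set can also be the complement of an open convex set and have the whole space as its convex hull (Theorem 4). Our sets are unbounded. They are weakly sequentially closed, and the solution maps are Lipschitz on bounded sets. Thus neither the compactness hypothesis nor the continuity hypothesis of the classical theorems forces convexity for these operators.

Three known ideas enter the proof. Volterra equations are uniquely solvable without smallness conditions, and suitable kernels make them order preserving [2]. Fractional derivatives give Volterra problems with coercive forms [5]. Finally, a weak perturbation of a compact selfadjoint operator can be a Volterra operator [13], but not if the perturbation lies in the Matsaev ideal [12]. Section 3 turns order preservation into a condition for α-well-posedness. Section 4 characterizes the operators to which this condition applies, and Section 5 constructs the sets.

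## 2. Preliminaries and notations

In what follows $X$ is a real Hilbert space, and $A:X\to X$ is bounded, linear and coercive, that is, $\langle Ax,x\rangle\ge\mu\|x\|^2$ for some $\mu>0$. We put
$$G=A^{-1},\qquad B=\tfrac12(A-A^*).$$
The parameter is $p=(f,c)\in P:=X\times\mathbb R$, and $\{K_c:c\in\mathbb R\}$ is a family of closed subsets of $X$. Let $\mathcal T(x;K_c)$ be the Clarke tangent cone. Define
$$h(p,x,d)=\langle Ax-f,d\rangle,\qquad S(p,x)=x+\mathcal T(x;K_c)\quad(x\in K_c),$$
and $S(p,x)=\emptyset$ for $x\notin K_c$. The Stampacchia and Minty problems of [7] become

$$SQVI_p:\quad\text{find }x\in K_c\text{ with }h(p,x,x-y)\le0\text{ for all }y\in S(p,x),$$
$$MQVI_p:\quad\text{find }x\in K_c\text{ with }h(p,y,x-y)\le0\text{ for all }y\in S(p,x).$$

For convex $K_c$, $SQVI_p$ is the usual variational inequality. Since $S(p,x)$ either contains $x$ or is empty, the feasibility tolerance in [7] plays no role, and the definitions given there reduce to the following.

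**Definition 1.** Let $\alpha,\epsilon\ge0$. A point $x\in K_c$ is an *$(\alpha,\epsilon)$-solution* of $SQVI_p$ if
$$h(p,x,x-y)\le\frac\alpha2\|x-y\|^2+\epsilon\qquad\text{for all }y\in S(p,x).$$
For $MQVI_p$, the left side is replaced by $h(p,y,x-y)$. We write $T^S_p(\delta,\epsilon)$ and $T^M_p(\delta,\epsilon)$ for the respective sets of $(\alpha,\epsilon)$-solutions belonging to some parameter $p'$ with $\|p'-p\|\le\delta$.

**Definition 2.** Either family is *α-well-posed* if each of its problems has exactly one solution $x_p$, and $x_n\to x_p$ whenever $p_n\to p$, $\epsilon_n\downarrow0$ and $x_n$ is an $(\alpha,\epsilon_n)$-solution for $p_n$.

**Lemma 1.** *Let $x\in K_c$, let $\mathcal T=\mathcal T(x;K_c)$, and let $\mathcal T^\circ$ be its polar cone.*

*(i) The point $x$ solves $SQVI_p$ if and only if it solves $MQVI_p$, and this happens if and only if $f-Ax\in\mathcal T^\circ$.*

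*(ii) If $x$ is an $(\alpha,\epsilon)$-solution of either problem, then it is an exact solution for a parameter $(f-w,c)$ with $\|w\|^2\le2(\alpha+2\|A\|)\epsilon$.*

**Proof.** Put $y=x+v$ with $v\in\mathcal T$. The two problems read $\langle f-Ax,v\rangle\le0$ and $\langle f-Ax,v\rangle\le\langle Av,v\rangle$. They are equivalent because $\mathcal T$ is a cone and $\langle Av,v\rangle\ge0$. This proves (i).

Let $\beta=\alpha+2\|A\|$. Either hypothesis in (ii) gives $\langle f-Ax,v\rangle\le\frac\beta2\|v\|^2+\epsilon$ on $\mathcal T$. Let $w$ be the projection of $f-Ax$ onto the closed convex cone $\mathcal T$. Then $f-w-Ax\in\mathcal T^\circ$ and $\langle f-Ax,w\rangle=\|w\|^2$. The choice $v=w/\beta$ yields $\|w\|^2\le2\beta\epsilon$. □

The symmetric case is classical.

**Lemma 2** (see [3]). *Let $A=A^*$, and let $K_c$ be nonempty and weakly sequentially closed. If $SQVI_{(f,c)}$ has at most one solution for each $f$, then $K_c$ is convex.*

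**Proof.** Give $X$ the norm $\langle Ax,x\rangle^{1/2}$. A sequence in $K_c$ minimizing the distance to $Gf$ has a subsequence converging weakly, and hence strongly, to a nearest point. Every nearest point solves $SQVI_{(f,c)}$. So $K_c$ is an approximatively compact Chebyshev set, and such sets are convex by [3]. □

For a bounded operator $C$, let $s_n(C)=\inf\{\|C-R\|:\operatorname{rank}R<n\}$. The *Matsaev ideal* consists of the operators with $\sum s_n(C)/n<\infty$. All of them are compact. Our main hypothesis will be
$$\sum_{n\ge1}\frac{s_n(B)}n=\infty.\tag{1}$$
For a nonincreasing sequence $s_n\ge0$, the series $\sum s_n/n$ diverges if and only if $\sum s_{2^k}$ does. Its divergence is therefore preserved when $s_n$ is replaced by $s_{kn+l}$, for fixed integers $k\ge1$ and $l\ge0$.

**Lemma 3** (Matsaev [12]). *Let $H$ be a compact, injective, selfadjoint operator on a complex Hilbert space. If $C$ belongs to the Matsaev ideal and $I+C$ is invertible, then the root vectors of $H(I+C)$ span a dense subspace.*

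Let $b$ be a bounded coercive bilinear form on a real Hilbert space. Its symmetric part $(\cdot,\cdot)_b$ is an equivalent inner product, and
$$b(x,y)=((I+C_b)x,y)_b$$
with $C_b$ skew-adjoint. We set $s_n(b)=s_n(C_b)$, computed in this inner product. Restricting $b$ to a closed subspace compresses $C_b$, so it does not increase $s_n$. If $b_0$ is the restriction to a closed subspace of finite codimension $r$, then
$$s_n(b_0)\ge s_{n+2r}(b),\tag{2}$$
because the compression differs from $C_b$ by an operator of rank at most $2r$. Finally, $G-G^*=-2GBG^*$. Hence for $b(x,y)=\langle Gx,y\rangle$ there is a constant $k_0\ge1$ with
$$k_0^{-1}s_n(B)\le s_n(b)\le k_0s_n(B)\qquad(n\ge1).\tag{3}$$

We abbreviate $L^2(0,1)$ to $L^2$. Its inner product is also written $\langle\cdot,\cdot\rangle$, and its norm is $|\cdot|$. For $\gamma>0$ we use the equivalent norm $|u|_\gamma=|e^{-\gamma s}u|$. An operator on $L^2$ is called *order preserving* if it maps nonnegative functions to nonnegative functions.

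## 3. Conditions for α-well-posedness without convexity

**Definition 3.** Let $N$ be a bounded injective operator on $L^2$ with $\langle Ny,y\rangle\ge0$ for all $y$. Put $N_\lambda=(I+\lambda N)^{-1}N$ for $\lambda\ge0$. We call $N$ a *causal kernel* if:

(a) every $N_\lambda$ is order preserving;

(b) for each $\rho>0$ there is $\gamma>0$ such that $|N_\lambda y|_\gamma\le|y|_\gamma/(\lambda+\rho)$ for all $\lambda\ge0$ and $y\in L^2$.

A compact linear operator $J:X\to L^2$ is a *causal trace* for $A$ if $N=JGJ^*$ is a causal kernel.

For a causal kernel, $N_\lambda1$ is nonnegative and nonzero. Hence
$$\nu_\lambda:=\langle N_\lambda1,1\rangle>0.$$

**Definition 4.** An integrand $j:(0,1)\times\mathbb R\to\mathbb R$ is *admissible* if $j(s,r)$ is measurable in $s$ and of class $C^2$ in $r$, if $j(\cdot,0)$ is integrable, and if for some $L$
$$1\le j_r\le L,\qquad -L\le j_{rr}\le L.$$

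No sign or smallness condition is placed on $j_{rr}$. Given a causal trace $J$ and an admissible $j$, we define
$$\Phi(x)=\int_0^1j(s,(Jx)(s))\,ds,\qquad g(u)=j_r(\cdot,u(\cdot)).\tag{4}$$

**Lemma 4.** *The function $\Phi$ is Lipschitz, weakly sequentially continuous and of class $C^2$, with Lipschitz gradient $\nabla\Phi(x)=J^*g(Jx)$. The vector $e=GJ^*1$ satisfies $\langle\nabla\Phi(x),e\rangle\ge\nu_0$ for all $x$. Consequently each level set of $\Phi$ is the graph of a Lipschitz $C^2$ function over $e^\perp$.*

**Proof.** The gradient formula and the Lipschitz properties follow from the bounds on $j$. Weak sequential continuity follows from the compactness of $J$.

If $x_n\to x$, the operators of multiplication by $j_{rr}(\cdot,Jx_n)$ are uniformly bounded and converge strongly, by dominated convergence along subsequences. As $J$ is compact, $x\mapsto J^*j_{rr}(\cdot,Jx)J$ is continuous in the operator norm. Integration along segments shows that this map is the derivative of $\nabla\Phi$.

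Finally, $\langle\nabla\Phi(x),e\rangle=\langle g(Jx),N1\rangle\ge\nu_0$. So each line parallel to $e$ meets each level set exactly once, and the implicit function theorem gives the last assertion. □

**Lemma 5.** *Let $N$ be a causal kernel, let $\zeta$ be measurable with $-\lambda\le\zeta\le\lambda$, and let $0\le y\in L^2$. If $v=N(\zeta v+y)$, then $v\ge N_\lambda y$.*

**Proof.** Adding $\lambda Nv$ to both sides and inverting $I+\lambda N$ gives $v=Qv+N_\lambda y$, where $Qv=N_\lambda((\zeta+\lambda)v)$. The operator $Q$ is order preserving. Choose $\rho>\lambda$ in Definition 3. The corresponding weighted norm of $Q$ is at most $2\lambda/(\lambda+\rho)<1$. Thus $v=\sum_{k\ge0}Q^kN_\lambda y\ge N_\lambda y$. □

**Theorem 1.** *Let $J$ be a causal trace for $A$, let $j$ be admissible, and let $\Phi$ be given by (4). Let $D\subset\mathbb R$ be a nonempty closed interval, possibly unbounded or a single point, and put $K_c=\Phi^{-1}(c+D)$. Then:*

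*(i) for every $p\in P$, the problems $SQVI_p$ and $MQVI_p$ have the same unique solution $x_p$;*

*(ii) the map $p\mapsto x_p$ is Lipschitz on bounded subsets of $P$;*

*(iii) both families are α-well-posed for every $\alpha\ge0$. More precisely, for each $p$ and $\alpha$ there is $C$ such that*
$$\|x-x_p\|\le C(\delta+\sqrt\epsilon)\qquad\text{for }x\in T^S_p(\delta,\epsilon)\cup T^M_p(\delta,\epsilon),\quad 0\le\delta,\epsilon\le1.\tag{5}$$

**Proof.** By Lemma 4, $\Phi$ is a $C^1$ submersion. Hence
$$\mathcal T(x;K_c)=\{v:\langle\nabla\Phi(x),v\rangle\in\mathcal T(\Phi(x);c+D)\},$$
and this is also the contingent cone. By Lemma 1, $x\in K_c$ solves either problem if and only if there is $t\in\mathbb R$ with
$$Ax-t\nabla\Phi(x)=f\tag{6}$$
and
$$-t\in\mathcal T(\Phi(x);c+D)^\circ.\tag{7}$$

*Step I: equation (6) has a unique solution for every $(t,f)$.* If $x$ solves (6), then $u=Jx$ satisfies
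$$u=JGf+tNg(u),\qquad x=Gf+tGJ^*g(u).\tag{8}$$
Conversely, if $u$ solves the first equation in (8) and $x$ is defined by the second, then $Jx=u$ and (6) holds.

Fix $\tau>0$ and take $\rho=2\tau L$ in Definition 3. The map $g$ is bounded, and it is $L$-Lipschitz in the corresponding norm $|\cdot|_\gamma$. For $t\in[-\tau,\tau]$, the right side of the first equation is therefore a contraction in $u$ with constant $1/2$. So (8) has a unique solution $u(t,f)$, $x(t,f)$, and both maps are Lipschitz on $[-\tau,\tau]\times X$. The same is true of
$$\psi(t,f):=\Phi(x(t,f)).$$

*Step II: $\psi(\cdot,f)$ is an increasing homeomorphism of $\mathbb R$.* Let $-\tau\le t<t'\le\tau$. Put $u=u(t,f)$ and $v=u(t',f)-u$. We can write $g(u+v)-g(u)=\zeta v$ with $-L\le\zeta\le L$. Then (8) gives
$$v=N\big(t'\zeta v+(t'-t)g(u)\big).$$
Since $g(u)\ge1$, Lemma 5 with $\lambda=\tau L$ yields $v\ge(t'-t)N_{\tau L}1\ge0$. As $j_r\ge1$, we obtain
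$$\psi(t',f)-\psi(t,f)\ge\int_0^1v\,ds\ge\nu_{\tau L}(t'-t).\tag{9}$$
Moreover, $u(t,f)-u(0,f)=tNg(u(t,f))$, and $Ng(u(t,f))\ge N1\ge0$. Hence
$$|\psi(t,f)-\psi(0,f)|\ge\nu_0|t|\qquad(t\in\mathbb R).\tag{10}$$
The claim follows from (9) and (10).

*Step III: determination of the multiplier.* By Step II, $-t$ has the same sign as $\psi(0,f)-\psi(t,f)$. So $x(t,f)$ lies in $K_c$ and satisfies (7) exactly when
$$\psi(t,f)=\pi(p),\tag{11}$$
where $\pi(p)$ is the point of $c+D$ nearest to $\psi(0,f)=\Phi(Gf)$. Equation (11) has exactly one root $t_p$. This proves (i), with $x_p=x(t_p,f)$.

The function $\pi$ is Lipschitz. By (10), $t_p$ stays in some interval $[-\tau,\tau]$ when $p$ ranges over a bounded set. For $p=(f,c)$ and $p'=(f',c')$ in that set, (9) and (11) give
$$\nu_{\tau L}|t_p-t_{p'}|\le|\pi(p)-\pi(p')|+|\psi(t_{p'},f')-\psi(t_{p'},f)|.$$
Together with Step I this proves (ii).

By Lemma 1, every $x$ in (5) equals $x_{p''}$ for some $p''$ with
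$$\|p''-p\|\le\delta+\sqrt{2(\alpha+2\|A\|)\epsilon}.$$
Thus (ii) implies (5), and (iii) follows. □

**Remark 1.** The model for Definition 3 is the fractional integral of order $\beta\in(0,1)$. Its operator $N_\lambda$ is convolution with a nonnegative function whose Laplace transform is $(z^\beta+\lambda)^{-1}$, so (b) holds with $\gamma^\beta=\rho$. To reach every operator satisfying (1), we shall replace the fractional derivative by a dyadic analogue whose order tends to zero at small scales.

## 4. Characterization of the operators having a causal trace

Let $r_1,r_2,\dots$ be the Rademacher functions on $(0,1)$. For a fixed $m\ge1$ put
$$\varphi_l=\sum_{k\ge1}2^{-k}r_{(k-1)m+l},\qquad l=1,\dots,m.\tag{12}$$
The vector $\varphi=(\varphi_1,\dots,\varphi_m)$ is uniformly distributed on $[-1,1]^m$.

**Lemma 6.** *Let $\sigma_n>0$ be nonincreasing with $\sum\sigma_n/n=\infty$. There are a separable Hilbert space $W$, densely and compactly embedded in $L^2$, and a bounded coercive form $a$ on $W$ such that:*

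*(i) $s_n(a)\le\sigma_n$ for all $n$, and $s_n(a)\to0$;*

*(ii) the operator $N$ defined by $Ny\in W$ and $a(Ny,v)=\langle y,v\rangle$ for all $v\in W$ is a causal kernel;*

*(iii) $W$ contains the functions (12) for every $m$.*

**Proof.** *Step I: the space.* For $k\ge0$ put
$$\tau_k=\frac{\min\{\sigma_{2^k},1\}}{32},\qquad\theta_k=\frac{\tau_k}{1+\tau_0+\dots+\tau_k}.$$
Then $\sum\tau_k=\infty$, and $\sum\theta_k=\infty$ by the Abel–Dini theorem. Also $\theta_k\downarrow0$, $\theta_k\le1/8$ and $32\theta_k\le\sigma_{2^k}$. Define
$$\kappa_0=1,\qquad c_k=\theta_k\kappa_k,\qquad\kappa_{k+1}=\kappa_k+c_k.$$
It follows that $\kappa_k\uparrow\infty$ and $\kappa_k^{1/k}\to1$.

Call a dyadic interval of length $2^{-k}$ a $k$-cell. Let $\Pi_k$ be the operator of averaging over $k$-cells, let $\Pi_{-1}=0$, and write $u_i=(\Pi_i-\Pi_{i-1})u$. Let $W$ consist of those $u\in L^2$ for which
$$\|u\|_W^2:=\sum_{i\ge0}\kappa_i|u_i|^2<\infty.$$
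Dyadic step functions are dense in $W$ and in $L^2$. The embedding is compact because $|u-\Pi_ku|^2\le\|u\|_W^2/\kappa_k$. Assertion (iii) holds since $\|\varphi_l\|_W^2=\sum_k4^{-k}\kappa_{(k-1)m+l}<\infty$.

*Step II: the form.* Let $(R_ku)(s)=(\Pi_ku)(s-2^{-k})$ for $s>2^{-k}$, and let $R_ku=0$ on the first $k$-cell. This is an order preserving contraction on $L^2$. Put
$$\mathcal A_n=I+\sum_{k<n}c_k(I-R_k)=\kappa_nI-\sum_{k<n}c_kR_k,\qquad d_k(u,v)=\langle(I-R_k)\Pi_ku,\Pi_kv\rangle.$$
Then $d_k(u,u)\ge0$. Since $\langle(I-R_k)u,v\rangle=\sum_{i>k}\langle u_i,v_i\rangle+d_k(u,v)$, we have
$$\langle\mathcal A_nu,v\rangle=\sum_{i\ge0}\kappa_{\min\{i,n\}}\langle u_i,v_i\rangle+\sum_{k<n}c_kd_k(u,v).\tag{13}$$

For $i\le k$, let $\Omega_i$ be the union, over all $i$-cells, of the first $k$-cell of each. If $w$ is constant on $i$-cells, then $(I-R_k)w$ vanishes outside $\Omega_i$, and
$$|1_{\Omega_i}w|=2^{(i-k)/2}|w|,\qquad|(I-R_k)w|\le2\cdot2^{(i-k)/2}|w|.\tag{14}$$
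The same statements hold for $R_k^*$, with last cells in place of first cells. If $i\le l\le k$, then $\Omega_i\subset\Omega_l$, and so
$$|\langle(I-R_k)u_i,v_l\rangle|\le2\cdot2^{(i-k)/2}2^{(l-k)/2}|u_i|\,|v_l|.$$
For $l<i\le k$ the same bound follows by using $R_k^*$. Therefore
$$|d_k(u,v)|\le2U_k(u)U_k(v),\qquad U_k(u):=\sum_{i\le k}2^{(i-k)/2}|u_i|.$$
Since $\kappa_k\le(9/8)^{k-i}\kappa_i$ for $i\le k$,
$$\sqrt{\kappa_k}\,U_k(u)\le\sum_{i\le k}(3/4)^{k-i}\sqrt{\kappa_i}\,|u_i|.$$
Young's inequality gives $\sum_k\kappa_kU_k(u)^2\le16\|u\|_W^2$. Hence, for every $l\ge0$,
$$\sum_{k\ge l}c_k|d_k(u,v)|\le32\,\theta_l\,\|u\|_W\|v\|_W.\tag{15}$$
We may thus define, for $u,v\in W$,
$$a(u,v)=\lim_n\langle\mathcal A_nu,v\rangle=(u,v)_W+\sum_{k\ge0}c_kd_k(u,v).$$
This form is bounded, and $a(u,u)\ge\|u\|_W^2$.

The skew part of $a$ is that of $\sum c_kd_k$. For $l\ge1$ the terms with $k<l$ depend only on $\Pi_{l-1}u$ and $\Pi_{l-1}v$, so their skew part has rank at most $2^{l-1}$. For $l=0$ there are no such terms. If $2^{l-1}<n\le2^l$, then (15) gives
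$$s_n(a)\le32\theta_l\le\sigma_{2^l}\le\sigma_n.$$
This proves (i).

*Step III: the resolvents.* The operator $N$ exists by the Lax–Milgram theorem. It is injective because $W$ is dense in $L^2$, and $\langle Ny,y\rangle=a(Ny,Ny)\ge0$.

As $\sum_{k<n}c_k=\kappa_n-1$, the Neumann series shows that $(\mathcal A_n+\lambda)^{-1}$ exists and is order preserving for $\lambda\ge0$. The integral kernel of $R_k$ lies between $0$ and $2^k1_{\{s>r\}}$. Passing to the norm $|\cdot|_\gamma$ multiplies it by $e^{-\gamma(s-r)}$. So the weighted norm of $R_k$ is at most $\min\{1,2^k/\gamma\}$. Take $\gamma=2^l$. This bound is then at most $1/2$ for $k<l$, and the Neumann series gives
$$|(\mathcal A_n+\lambda)^{-1}y|_\gamma\le\frac{|y|_\gamma}{\lambda+\kappa_l/2}\qquad(n\ge l).$$
Since $\kappa_l\to\infty$, assertion (ii) follows once we show that $u^n:=(\mathcal A_n+\lambda)^{-1}y$ converges to $N_\lambda y$ in $L^2$.

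Testing the equation for $u^n$ with $u^n$ and using (13), we get
$$\sum_i\kappa_{\min\{i,n\}}|u^n_i|^2\le|y|^2.$$
So $\{u^n\}$ is relatively compact in $L^2$, and every cluster point $u$ belongs to $W$. If $v$ is a dyadic step function, then $\mathcal A_n^*v$ converges in $L^2$, by (14) for $R_k^*$ and the bound $c_k\le(9/8)^k$. Its limit $v^*$ satisfies $\langle u,v^*\rangle=a(u,v)$. Passing to the limit in $\langle u^n,(\mathcal A_n^*+\lambda)v\rangle=\langle y,v\rangle$ gives
$$a(u,v)+\lambda\langle u,v\rangle=\langle y,v\rangle.$$
By density this holds for all $v\in W$. Thus $u=N(y-\lambda u)$, that is, $u=N_\lambda y$. □

**Lemma 7.** *Let $a$ and $b$ be bounded coercive forms on real Hilbert spaces $W$ and $Y$, with $W$ separable. Suppose that $s_n(a)\to0$ and that*
$$s_n(b)>0,\qquad s_n(a)\le\tfrac12s_{12n}(b)\qquad(n\ge1).$$
*Then there is a bounded linear $V:W\to Y$ with $b(Vu,Vv)=a(u,v)$ for all $u,v\in W$.*

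**Proof.** We use the inner products $(\cdot,\cdot)_a$ and $(\cdot,\cdot)_b$. First we choose orthonormal pairs $y_i,y_i'$ in $Y$ by induction. Let $Q$ be the orthogonal projection onto the orthogonal complement of the vectors $y_l,y_l',C_by_l,C_by_l'$ with $l<i$. By (2), $\|QC_bQ\|\ge s_{8i}(b)$. Take a unit vector $y_i$ in the range of $Q$ with
$$\beta_i:=\|QC_by_i\|\ge\tfrac12s_{8i}(b),$$
and put $y_i'=QC_by_i/\beta_i$. Skew-adjointness gives $y_i'\perp y_i$, and $b(y_i,y_i')=\beta_i$. The form $b$ vanishes, in both orders, on vectors from two different pairs.

The operator $C_a$ is compact and skew-adjoint. So $W$ has an orthonormal basis consisting of vectors $z_i\in\ker C_a$ and pairs $w_i,w_i'$ with
$$C_aw_i=s_{2i}(a)w_i',\qquad C_aw_i'=-s_{2i}(a)w_i.$$
Either family may be finite or empty. We have $s_{2i}(a)\le\frac12s_{24i}(b)\le\beta_{3i-2}$. Put $t_i=s_{2i}(a)/\beta_{3i-2}\in[0,1]$ and
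$$Vw_i=y_{3i-2},\qquad Vw_i'=t_iy'_{3i-2}+\sqrt{1-t_i^2}\,y_{3i-1},\qquad Vz_i=y_{3i}.$$
This defines an isometry. The required identity holds on basis vectors, and hence everywhere. □

**Theorem 2.** *For a bounded coercive operator $A$, the following are equivalent:*

*(i) the skew part $B$ satisfies (1);*

*(ii) $A$ has a causal trace;*

*(iii) for all $m\ge1$ there exist orthonormal vectors $e_1,\dots,e_m\in X$, and for any such vectors there are a causal trace $J$ and a number $\vartheta>0$ with $Je_l=\vartheta\varphi_l$ for $l=1,\dots,m$.*

**Proof.** Let $b(x,y)=\langle Gx,y\rangle$. Clearly (iii) implies (ii).

*(i) implies (iii).* Condition (1) forces $X$ to be infinite dimensional. Let $E$ be the span of $e_1,\dots,e_m$, and let $b_0$ be the restriction of $b$ to
$$X_0=(E+GE+G^*E)^\perp.$$
By (1), (2) and (3), the numbers $\sigma_n=\frac18s_{24n}(b_0)$ are positive and $\sum\sigma_n/n=\infty$. Let $W$, $a$ and $N$ be given by Lemma 6. Define
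$$V_1u=\sum_{l=1}^ma(u,\varphi_l)e_l,\qquad a'(u,v)=a(v,u)-\vartheta^2b(V_1u,V_1v).$$
For small $\vartheta>0$ we have $a'(u,u)\ge\frac12a(u,u)$. The skew part of the subtracted form has rank at most $m$ and norm $O(\vartheta^2)$. Hence
$$s_n(a')\le2\sigma_n+O(\vartheta^2)\quad(n\ge1),\qquad s_n(a')\le2s_{n-m}(a)\le2\sigma_{n-m}\quad(n>m).$$
The second estimate shows that $s_n(a')\to0$, and that $s_n(a')\le\frac14s_{12n}(b_0)$ for $n\ge2m$. The first gives $s_n(a')\le\frac12s_{12n}(b_0)$ for the finitely many $n<2m$, once $\vartheta$ is small enough.

Lemma 7 now provides $V_2:W\to X_0$ with $b(V_2u,V_2v)=a'(u,v)$. The form $b$ vanishes on $E\times X_0$ and on $X_0\times E$. So $V=\vartheta V_1+V_2$ satisfies
$$b(Vu,Vv)=a(v,u).$$
Since the embedding of $W$ is compact, $N$ is compact as a map from $L^2$ to $W$. Let $J$ be the adjoint of the compact operator $VN:L^2\to X$. For $y,y'\in L^2$,
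$$\langle JGJ^*y,y'\rangle=b(VNy,VNy')=a(Ny',Ny)=\langle Ny,y'\rangle.$$
Thus $JGJ^*=N$, and $J$ is a causal trace. Finally, $X_0\perp E$ gives
$$\langle Je_l,y\rangle=\vartheta\langle e_l,V_1Ny\rangle=\vartheta\,a(Ny,\varphi_l)=\vartheta\langle\varphi_l,y\rangle.$$

*(ii) implies (i).* Let $J$ be a causal trace. By Definition 3(b), $N=JGJ^*$ has spectral radius zero. Suppose that (1) fails. Let $Y\ne\{0\}$ be the closure of the range of $J^*$, with the inner product $(\cdot,\cdot)_b$. On $Y$ we have $b=((I+C)\cdot,\cdot)_b$, where $C$ is skew-adjoint and, by (3), belongs to the Matsaev ideal.

Regard $J^*$ as an operator $Z:L^2\to Y$, with adjoint $Z^\dagger$. Then $N=Z^\dagger(I+C)Z$, and $H=ZZ^\dagger$ is compact, selfadjoint and injective. By Lemma 3, the complexification of $H(I+C)$ has an eigenvalue. It is nonzero, because $H(I+C)$ is injective. The products of $Z$ and $Z^\dagger(I+C)$ in the two orders have the same nonzero eigenvalues. So $N$ has positive spectral radius, a contradiction. □

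## 5. Nonconvex sets on which the problems are α-well-posed

We can now prove the main result. The remaining ingredient is the classical decomposition of a function into plane waves.

**Theorem 3.** *Let $A$ be bounded and coercive, and suppose that its skew part satisfies (1). Let $E\subset X$ be a finite dimensional subspace, and let $F\subset E$ be any closed set. Then there is a function $\Phi$ with the properties in Lemma 4 whose level sets $K_c=\Phi^{-1}(c)$ satisfy the following:*

*(i) each $K_c$ is a weakly sequentially closed $C^2$ hypersurface, and is a Lipschitz graph over a hyperplane;*

*(ii) $K_0\cap E=F$, so that $K_0$ is nonconvex whenever $F$ is;*

*(iii) the families $\{SQVI_p:p\in P\}$ and $\{MQVI_p:p\in P\}$ are α-well-posed for every $\alpha\ge0$, their common solution map is Lipschitz on bounded sets, and (5) holds.*

*Assertions (ii) and (iii) also hold for the sublevel sets $K_c=\{\Phi\le c\}$.*

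**Proof.** Enlarging $E$ if necessary, assume $m=\dim E\ge1$. Identify $E$ with $\mathbb R^m$ by an orthonormal basis. By Theorem 2 there is a causal trace $J$ with
$$(Jy)(s)=\vartheta\,\varphi(s)\cdot y\qquad(y\in E).$$

Write $E\setminus F$ as a countable union of open balls. For each ball take a smooth nonnegative function that is positive exactly on that ball. Summing these functions with sufficiently small positive coefficients gives a Schwartz function $q\ge0$ with zero set $F$. By Fourier inversion,
$$q(y)=\int_{\mathbb R^m}\operatorname{Re}\big(\hat q(\xi)e^{i\xi\cdot y}\big)\,d\xi$$
for a Schwartz function $\hat q$.

Let $\Sigma=\{z\in\mathbb R^m:\frac12\le\|z\|\le1\}$. For integrable $\chi$, the substitution $\xi=\omega z$ and Fubini's theorem give
$$\int_\Sigma\int_0^\infty\chi(\omega z)\,\omega^{m-1}\,d\omega\,dz=\log2\int_{\mathbb R^m}\chi(\xi)\,d\xi.$$
Put
$$\Gamma(z,r)=\frac{2^m}{\log2}\,1_\Sigma(z)\int_0^\infty\operatorname{Re}\big(\hat q(\omega z)e^{i\omega r}\big)\,\omega^{m-1}\,d\omega.$$
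This function is smooth in $r$. It is bounded uniformly in $(z,r)$, and so is each of its $r$-derivatives. Since $\varphi$ is uniformly distributed on $[-1,1]^m\supset\Sigma$,
$$\int_0^1\Gamma(\varphi(s),\varphi(s)\cdot y)\,ds=q(y)\qquad(y\in E).$$

Let $\Lambda=1+\vartheta^{-1}\sup|\Gamma_r|$ and
$$j(s,r)=\Lambda r+\Gamma(\varphi(s),r/\vartheta).$$
This integrand is admissible. Define $\Phi$ by (4). As $\varphi$ has mean zero, the term $\Lambda r$ contributes nothing on $E$, and so $\Phi=q$ on $E$. This gives (ii), for level sets and sublevel sets alike. Assertion (i) follows from Lemma 4. Assertion (iii) follows from Theorem 1 with $D=\{0\}$ or $D=(-\infty,0]$. □

The next result shows that nonconvexity can also persist at all large scales.

**Theorem 4.** *Let $A$ be bounded and coercive, and suppose that its skew part satisfies (1). There is a convex function $\Phi$ with the properties in Lemma 4 such that, for $K_c=\{\Phi\ge c\}$:*

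*(i) $X\setminus K_c$ is an open convex set containing balls of every radius, and the convex hull of $K_c$ is $X$;*

*(ii) all conclusions of Theorem 1 hold.*

**Proof.** Take $J$ and $e_1$ from Theorem 2(iii) with $m=1$. Use the convex admissible integrand $j(s,r)=2r+\sqrt{1+r^2}$. Theorem 1 with $D=[0,\infty)$ gives (ii).

By Lemma 4, $\Phi$ is Lipschitz and $\Phi(-te)\to-\infty$ as $t\to\infty$. So the open convex set $\{\Phi<c\}$ contains arbitrarily large balls. Since $Je_1=\vartheta\varphi_1$ has mean zero, for every $x\in X$
$$\Phi(x+te_1)\ge|t|\,\vartheta\,\|\varphi_1\|_{L^1}-3\|Jx\|_{L^1}.$$
Hence $x\pm te_1\in K_c$ for large $t$, and $x$ is the midpoint of these two points. □

**Remark 2.** On an infinite dimensional $X$, the coercive operators with noncompact skew part form an open dense subset of all coercive operators. Indeed, the compact operators form a closed subspace, and a compact skew part becomes noncompact after adding any nonzero multiple of a skew-adjoint isometry. All these operators satisfy (1).

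The following examples give a classical form to which the theorems apply, and show how sharply the conclusion depends on the lack of symmetry.

**Example 1.** Let $\Omega$ be the unit disc, $X=H^1(\Omega)$, $\beta\ne0$, and
$$\langle Au,v\rangle=\int_\Omega(\nabla u\cdot\nabla v+uv)+\beta\int_\Omega(\partial_1u\,\partial_2v-\partial_2u\,\partial_1v).$$
This is the form of an oblique derivative problem, and $\langle Au,u\rangle=\|u\|^2$. Let $u_n$ and $v_n$ be the real and imaginary parts of $z^n$, normalized in $X$. They converge weakly to zero, while $\langle Bu_n,v_n\rangle\to\beta$. So $B$ is not compact, and Theorems 3 and 4 apply.

**Example 2.** Regard the complex space $\ell^2$ as a real Hilbert space, and let
$$(A_\beta x)_n=\Big(1+\frac{i\beta}{\log(n+1)}\Big)x_n.$$
The operator $A_\beta-I$ is compact and skew-adjoint, and its norm tends to zero with $\beta$. It satisfies (1) whenever $\beta\ne0$. Taking a two-point set $F$ in Theorem 3, we obtain a nonconvex hypersurface $K_0$, depending on $\beta$, on which the problem for $A_\beta$ is α-well-posed for all loads. By Lemma 2, the problem for $A_0=I$ on the same hypersurface has at least two solutions for some load.

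**Remark 3.** Geometrically, Theorem 3 says that the lines $x+\mathbb R\,A^{-1}\nabla\Phi(x)$, $x\in K_0$, are pairwise disjoint and fill $X$. If $A$ is multiplication by $e^{i\beta}$ on complex $\ell^2$, with $0<\beta<\pi/2$, they are the normal lines of $K_0$, each turned about its foot through the angle $\beta$. For $\beta=0$, Lemma 2 shows that no nonconvex weakly sequentially closed hypersurface has this property.

**Remark 4.** By Theorem 2, condition (1) is the exact range of our construction. We do not claim that it is necessary for the existence of a nonconvex well-posed problem. The case of a nonzero skew part in the Matsaev ideal is not decided here. Nor do we decide whether the feasible set can be bounded, or whether the solution map can be globally Lipschitz.
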